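\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Sharp Coherence Limit for Sparse Step-Frequency Radar under Independent Carrier Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far power allocation and frequency reuse can lower the mutual coherence of a step-frequency radar whose spectrum is thinned at random. The radar has $P$ range bins and starts from an arbitrary set of integer carriers. Each carrier is lost independently with probability $\alpha$, so that $L$ remain on average. Assume that $(\log P)^8\le L=o(P)$ and $\alpha\ge1/\log(P/L)$. We prove that, with high probability, every burst on the remaining carriers has coherence at least $(1-o(1))\sqrt{\alpha\log(P/L)/L}$, even if it is designed after the losses are known. The bound is attained, including its constant, whenever the starting set has coherence of smaller order. In particular, losing a vanishing fraction of a Singer difference set can put the order of the Welch bound out of reach of every power allocation. We also treat unequal loss probabilities and the blanking of pulses in a fixed hopping code. For random sparse step-frequency radar (RaSSteR) with $P^\gamma$ drawn carriers, $0<\gamma<1$, the published coherence-based target count can be improved by at most a constant factor.
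\end{abstract}

\section{Introduction}
\label{sec:intro}
A step-frequency radar obtains fine range resolution by combining narrowband pulses sent on different carriers \cite{levanon}. In a shared band, many of these carriers cannot be used. Some are occupied by other emitters, and others are skipped at random to make the waveform hard to predict. Sparse recovery can still locate a few targets from the thinned spectrum. Its simplest guarantee involves the \textit{mutual coherence} $\mu$ of the measurement matrix: orthogonal matching pursuit and $\ell_1$ minimization recover every $K$-target scene on the grid if $\mu<1/(2K-1)$ \cite{tropp}. The coherence is also the peak sidelobe level of the matched filter on that grid.

With $L$ carriers, algebraic designs reach $\mu\approx L^{-1/2}$. The guarantees for random carriers are worse by the square root of a logarithm. However, they concern pulses of equal power. A cognitive radar knows which carriers it has and may favor some of them. The \textit{random sparse step-frequency radar} (RaSSteR) of Mishra, Mulleti and Eldar \cite{rasster} suggests two ways of doing so, since it moves the burst power into the available carriers and permits their reuse. Optimizing either choice provides about $L$ free parameters. The radar may also choose its original carriers with the coming losses in mind.

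This paper asks whether these freedoms remove the logarithm. For independent losses in a sparse spectrum they do not, and we find the best value they can reach.

\subsection{Prior Art on Thinned Spectra}
\begin{table*}
\centering
\caption{Coherence with $L$ carriers, $N$ pulses, and a $P\times Q$ range-Doppler grid (factors $1+o(1)$ omitted)}
\label{tbl:prior}
\begin{tabular}{l|l|l|l}
\hline
Work & Carriers & Power & Result\\
\hline\hline
Welch \cite{welch} & Any, $L=o(P)$ & Any & $\mu\ge L^{-1/2}$\\
Difference sets \cite{xia} & Designed, no loss & Equal & Range sidelobes meet the Welch bound\\
\cite{huang,rasster} & Independent uniform draws, full band & Equal & $\mu=O(\sqrt{\log(PQ)/N})$\\
\hline
This paper, under C1--C3 & Any set, loss probability $\alpha$ & Any, chosen after the loss & $\mu\ge\sqrt{\alpha\log(P/L)/L}$\\
This paper, under C1--C3 & Set of negligible coherence, loss probability $\alpha$ & Optimized, with reuse & $\mu=\sqrt{\alpha\log(P/L)/L}$\\
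\hline
\end{tabular}
\end{table*}

The Welch bound \cite{welch} holds for all carriers and powers. Difference sets meet it \cite{singer,xia}, so it cannot be improved for every carrier set. For \textit{fixed} weights, the logarithmic growth of the peak of a random sum goes back to Salem and Zygmund \cite{salem}, and is familiar from random antenna arrays \cite{steinberg}. Upper bounds of this kind are known for matched filtering from random frequencies \cite{eftekhari} and for frequency agile radar \cite{huang}. Theorem~3 of \cite{rasster} states one for RaSSteR. Results for fixed weights do not limit weights that depend on the realized carriers. Such weights have long been computed numerically for sparse arrays and for arrays with failed elements \cite{peters,holm}.

The closest mathematical work concerns the Lov\'asz number of a random circulant graph. This number is the value of a one-sided linear program over weights on a random half of $\Z_P$. Bandeira et al.\ \cite{bandeira} determined it up to a factor $\sqrt{\log\log P}$, and Chen et al.\ \cite{chen} obtained its sharp asymptotics. Those results treat dense thinning of the full group, where no logarithm remains. The quantity $\log(P/L)$ occurs in Spencer's discrepancy theorem \cite{spencer} and in the geometry of polytopes spanned by $P$ \textit{independent} vectors in dimension $L$ \cite{litvak}. Our columns are far from independent: a thinned difference set has at most one random bit per carrier. We know of no earlier lower bound with a growing logarithmic factor that covers all starting sets and all adaptive power allocations. Table~\ref{tbl:prior} gives a comparison.

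\subsection{Our Contributions}
The results are asymptotic. They assume independent losses and conditions C1--C3 of Section~\ref{sec:model}, which require a sparse spectrum, at least polylogarithmically many survivors, and loss probabilities that are not too small.\\
\textbf{1) A lower bound for every carrier plan.} Suppose carrier $x$ survives with probability $\delta_x$. Put $L=\sum_x\delta_x$ and $V=\sum_x\delta_x/(1-\delta_x)$. With high probability, no choice of hop order, reuse, phases or powers gives coherence below $(1-o(1))\sqrt{\log(P/L)/V}$. The carriers may lie anywhere in the band.\\
\textbf{2) A matching upper bound.} Some power allocation reaches this value, up to an explicit bias term of the plan, whenever that term tends to zero. The bias is negligible for uniform thinning of the full band, and for Singer sets when $\alpha\log P\to\infty$.\\
\textbf{3) The limit for RaSSteR.} For $P^\gamma$ random carriers with fixed $0<\gamma<1$, the logarithm in \cite[Theorem~3]{rasster} is unavoidable.\\
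\textbf{4) Blanked pulses.} If interference blanks the pulses of any fixed hopping code, the same lower bound holds with $PQ$ in place of $P$. This applies even when the code fills the band.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:power} reduces burst design to a weighting problem. Section~\ref{sec:analysis} proves the two bounds. Section~\ref{sec:examples} applies them to specific waveforms, and Section~\ref{sec:summary} concludes.

Logarithms are natural, $\jj=\sqrt{-1}$, and $t_\pm=\max(\pm t,0)$. The indicator of an event is $1\{\cdot\}$. ``With high probability'' means with probability tending to one. The constants $C,c>0$ may change between lines and depend only on parameters declared fixed.

\section{Problem Formulation}
\label{sec:model}
We use the on-grid model of \cite{rasster} with integer frequency steps. Pulse $n\in\{0,\dots,N-1\}$ has carrier $f_c+d_n\Delta f$, and we allow it a complex amplitude $h_n$. For $P$ range bins and $Q$ Doppler bins, the measurement matrix has entries
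\begin{equation}
\mathbf A[n,(p,q)]=h_ne^{-\jj2\pi(pd_n/P+qn/Q)}.
\end{equation}
Only $d_n\bmod P$ matters, so we identify carriers with elements of $\Z_P$. The largest normalized inner product of two distinct columns is
\begin{equation}
\label{eq:mu}
\mu(\mathbf A)=\max_{(p,q)\ne(0,0)}\frac{\left|\sum_n|h_n|^2e^{\jj2\pi(pd_n/P+qn/Q)}\right|}{\sum_n|h_n|^2}.
\end{equation}
The maximum includes the cuts $p=0$ and $q=0$. The calculation in \cite{rasster} omits them, but the recovery condition $\mu<1/(2K-1)$ needs them.

\subsection{Loss Model}
We treat two situations together. For \textit{carrier loss}, let $\cG=\Z_P$ and $\chi_p(d)=e^{\jj2\pi pd/P}$. For \textit{pulse blanking}, let $\cG=\Z_P\times\Z_Q$ and $\chi_{(p,q)}(d,n)=e^{\jj2\pi(pd/P+qn/Q)}$. Write $G=|\cG|$. For $\mathbf w\in\mathbb C^{\cG}$, define
\begin{equation}
\hat w(y)=\sum_{x\in\cG}w_x\chi_y(x),\qquad \PSL(\mathbf w)=\max_{y\ne0}|\hat w(y)|.
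\end{equation}

A \textit{plan} is a family of survival probabilities $\delta_x\in[0,1)$, $x\in\cG$. Elements that are never used have $\delta_x=0$. Put $\alpha_x=1-\delta_x$. Let $\beta_x$ be independent Bernoulli variables with means $\delta_x$, and let $\cJ=\{x:\beta_x=1\}$ be the surviving set. Define
\begin{equation}
L=\sum_x\delta_x,\qquad V=\sum_x\frac{\delta_x}{\alpha_x},\qquad \ell=\log\frac GL.
\end{equation}
The normalized survival odds and the \textit{bias} of the plan are
\begin{equation}
\omega_x=\frac{\delta_x}{\alpha_xV},\qquad B=\PSL(\bm\omega).
\end{equation}
If every element of a set $\cI$ is lost with the same probability $\alpha$, then $V=L/\alpha$, and $B$ is the equal-power peak sidelobe of $\cI$ before the loss.

\subsection{Operating Conditions}
We consider sequences of plans with $G\to\infty$ that satisfy the following conditions.
\begin{description}
\item[C1] ``Sparse occupancy'': $G/L\to\infty$.
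\item[C2] ``Enough survivors'': $L\ge(\log G)^8$.
\item[C3] ``Non-negligible loss'': $\alpha_x\ge1/\ell$ for every $x$.
\end{description}
They imply
\begin{equation}
\label{eq:regime}
\ell\to\infty,\qquad L\ge\ell^8,\qquad L\le V\le\ell L.
\end{equation}
For a common loss probability, C3 marks the point at which $\sqrt{\alpha\ell/L}$ overtakes the Welch value $L^{-1/2}$.

\section{Power Allocation and Frequency Reuse}
\label{sec:power}
The best peak sidelobe that power allocation can achieve on $\cJ$ is
\begin{equation}
\mu_\star(\cJ)=\min_{\mathbf w}\PSL(\mathbf w),
\end{equation}
where $\mathbf w$ ranges over probability vectors supported on $\cJ$. We set $\mu_\star(\emptyset)=1$. The minimization is a convex program.

For pulse blanking with $N\le Q$, the plan is supported on the points $(d_n,n)$ of a fixed code. By \eqref{eq:mu}, $\mu_\star(\cJ)$ is then exactly the least coherence obtainable from the surviving pulses. For carrier loss, the whole burst may be redesigned, and the same quantity governs the result.

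\begin{proposition}
\label{prop:reuse}
Let $\emptyset\ne\cJ\subseteq\Z_P$. Every burst with all $d_n\in\cJ$ satisfies $\mu(\mathbf A)\ge\mu_\star(\cJ)$. For every $N=Q$, some such burst with equal pulse powers satisfies
\begin{equation}
\mu(\mathbf A)\le\mu_\star(\cJ)+2\sqrt{\log(4PN)/N}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
For the first claim, take $q=0$ in \eqref{eq:mu} and let $w_d$ be the fraction of the energy sent on carrier $d$.

For the second, draw the $d_n$ independently from an optimal $\mathbf w$. The normalized sum in \eqref{eq:mu} has mean $\hat w(p)1\{q=0\}$. By Hoeffding's inequality \cite{hoeffding}, its real and imaginary parts each deviate from their means by more than $t$ with probability at most $2e^{-Nt^2/2}$. Take $t^2=2\log(4PN)/N$ and sum over the $PN-1$ lags. The total is less than one.
\end{IEEEproof}

We also need the following form of the Welch bound.
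\begin{lemma}
\label{lem:parseval}
If $\mathbf w$ has at most $G/2$ nonzero entries, then $\|\mathbf w\|_2\le\sqrt2\PSL(\mathbf w)$.
\end{lemma}
\begin{IEEEproof}
Cauchy--Schwarz gives $|\hat w(0)|^2\le\frac G2\|\mathbf w\|_2^2$. By Parseval's identity, $G\|\mathbf w\|_2^2\le\frac G2\|\mathbf w\|_2^2+G\PSL(\mathbf w)^2$.
\end{IEEEproof}

\section{Performance Analyses}
\label{sec:analysis}
\subsection{Lower Bound for Every Plan}
We bound $\PSL(\mathbf w)$ from below by averaging $\hat w$ against a test function of the lag. A Riesz product \cite{zygmund} is a natural choice because its correlations can be computed exactly. Its second moment, however, is too large to give the right constant. We therefore average its parameter over an imaginary Gaussian, as in the integral formula for Hermite polynomials. This nearly halves the exponent of the second moment and leaves the function almost nonnegative. The proof of the latter fact uses the product expansion of McLeish \cite{mcleish}.

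\begin{lemma}
\label{lem:riesz}
Fix $\kappa\in(0,1)$. Let $\xi_x$ be finitely many independent real variables with mean zero and $|\xi_x|\le b$. Put $\sigma^2=\sum_x\E\xi_x^2$. For $\lambda\ge1$, define
\begin{equation}
R(z)=\prod_x(1+z\xi_x),\qquad \Phi=\E_\zeta R(\lambda+\jj\kappa\zeta),
\end{equation}
where $\zeta$ is a standard real Gaussian. Then $\Phi$ is real. If $\lambda b\to0$ and $\sigma^2\to1$, then $\E\Phi_-\to0$ and, eventually,
\begin{equation}
\label{eq:second}
\E\Phi^2\le Ce^{\lambda^2/(2\kappa^2)}.
\end{equation}
The bound \eqref{eq:second} remains true if any one $\xi_x$ is replaced by a constant in $[-b,b]$.
\end{lemma}
\begin{IEEEproof}
Symmetry of $\zeta$ shows that $\Phi$ is real. We may assume that $\lambda b\le1/2$ and $\sigma^2\le1/\kappa$.

The product $R(\lambda)$ is a probability density. Let $\tilde\E$ denote expectation under the measure it defines. Under this measure, the variables $\tilde\xi_x=\xi_x/(1+\lambda\xi_x)$ are independent, centered and bounded by $2b$. Their variances sum to $1+o(1)$. Thus $\sum_x\tilde\xi_x^2\to1$ in probability, since its variance is $O(b^2)$. We have
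\[
R(\lambda+\jj s)=R(\lambda)T(s),\qquad T(s)=\prod_x(1+\jj s\tilde\xi_x).
\]
Put $\tilde X=\sum_x\tilde\xi_x$. For fixed $s$, expanding the logarithm of each factor shows that $T(s)-e^{\jj s\tilde X+s^2/2}\to0$ in probability. Eventually $\tilde\E|T(s)|^2\le e^{s^2/\kappa}$ for all $s$. The difference therefore has $L^2$ norm at most $2e^{s^2/(2\kappa)}$ and tends to zero in $L^1$.

At $s=\kappa\zeta$, this bound is $2e^{\kappa\zeta^2/2}$, which is integrable. Dominated convergence gives
\[
\tilde\E\left|\E_\zeta T(\kappa\zeta)-\E_\zeta e^{\jj\kappa\zeta\tilde X+\kappa^2\zeta^2/2}\right|\to0.
\]
The second term is the Fourier transform of a centered Gaussian function, so it is positive. Hence $\E\Phi_-=\tilde\E(\E_\zeta T(\kappa\zeta))_-\to0$.

For \eqref{eq:second}, put $t=\lambda/(2\kappa)$ and shift the contour of the Gaussian integral by $\jj t$:
\[
\Phi=e^{t^2/2}\,\E_\zeta\left[e^{-\jj t\zeta}R(\lambda/2+\jj\kappa\zeta)\right].
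\]
Independence gives $(\E|R(z)|^2)^{1/2}\le(1+b|z|)e^{|z|^2/(2\kappa)}$, whether or not one variable is replaced by a constant. By Minkowski's inequality,
\[
(\E\Phi^2)^{1/2}\le e^{\frac{\lambda^2}{8\kappa^2}+\frac{\lambda^2}{8\kappa}}\,\E_\zeta\left[(2+|\zeta|)e^{\kappa\zeta^2/2}\right]\le Ce^{\frac{\lambda^2}{4\kappa^2}}.
\]
\end{IEEEproof}

The test functions at different lags must be nearly uncorrelated. An arbitrary plan offers no such property in advance. We obtain it from the allocations that we want to rule out: if good allocations exist with probability bounded away from zero, their mean is a deterministic vector with low sidelobes.

\begin{theorem}
\label{thm:lower}
Assume C1--C3 and fix $\epsilon\in(0,1)$. With high probability,
\begin{equation}
\mu_\star(\cJ)>(1-\epsilon)\sqrt{\ell/V}.
\end{equation}
If also $B=O(\sqrt{\ell/V})$, then with high probability the same bound holds for $\PSL(\mathbf w)$ for every complex $\mathbf w$ supported on $\cJ$ with $\sum_xw_x=1$.
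\end{theorem}
\begin{IEEEproof}
Put $\mu=(1-\epsilon)\sqrt{\ell/V}$ and $r=\sqrt{\ell/L}$. By \eqref{eq:regime}, $\mu\le r\le\ell^{-7/2}$. Fix $\kappa\in(0,1)$ with $\kappa^2>1-\epsilon$.

\textit{Step 1: The mean allocation.} Markov's inequality and C1 give $|\cJ|\le G/2$ with high probability. If the first claim fails, then along a subsequence the event
\[
\mathcal E=\{\mu_\star(\cJ)\le\mu,\ |\cJ|\le G/2\}
\]
has probability at least a fixed $\theta>0$. On $\mathcal E$, choose an optimal allocation $\mathbf w$. Lemma~\ref{lem:parseval} gives $\|\mathbf w\|_2\le\sqrt2\mu$, and hence $w_x\le\sqrt2\mu\beta_x$. By convexity, the probability vector $\mathbf v=\E[\mathbf w\mid\mathcal E]$ satisfies
\begin{equation}
\label{eq:v}
\PSL(\mathbf v)\le Cr,\qquad\|\mathbf v\|_2\le Cr,\qquad v_x\le Cr\delta_x.
\end{equation}
Steps 2 and 3 use only that $\mathbf v$ is a deterministic probability vector satisfying \eqref{eq:v}.

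\textit{Step 2: The test function.} For $a=(y,\phi)\in\cG\times[0,2\pi)$, let
\begin{equation}
\label{eq:atoms}
c_a(x)=\re\left(e^{\jj\phi}\chi_y(x)\right).
\end{equation}
Write $\langle\cdot\rangle$ for the uniform average over $a$. Then
\begin{equation}
\label{eq:orth}
\langle c_a(x)\rangle=0,\qquad\langle c_a(x)c_a(x')\rangle=\tfrac12\,1\{x=x'\}.
\end{equation}
Omit the elements with $\delta_x=0$, and set
\[
g_x=\sqrt{\frac{2v_x}{\delta_x\alpha_x}}\,(\beta_x-\delta_x),\quad \xi_{a,x}=g_xc_a(x),\quad\lambda=\kappa^2\sqrt{2\ell}.
\]
By \eqref{eq:v} and C3, $\lambda|\xi_{a,x}|\le C\ell\sqrt r\to0$. For two indices $a,a'$, put $\rho_x=\E\xi_{a,x}\xi_{a',x}=2v_xc_a(x)c_{a'}(x)$. Then
\begin{equation}
\label{eq:cov}
\sum_x\rho_x=\re\left[e^{\jj(\phi-\phi')}\hat v(y-y')+e^{\jj(\phi+\phi')}\hat v(y+y')\right].
\end{equation}

Call $a$ \textit{regular} if $2y\ne0$. At most four lags $y$ are not regular. For regular $a$, \eqref{eq:cov} gives $\sum_x\E\xi_{a,x}^2=1+O(r)$. Lemma~\ref{lem:riesz} thus applies to $(\xi_{a,x})_x$. It does so uniformly in regular $a$, because it applies along every sequence of such indices. Let $R_a$ and $\Phi_a$ be the resulting functions. With $X_a=\sum_x\xi_{a,x}$, write
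\begin{equation}
\label{eq:decomp}
\Phi_a=1+\lambda X_a+H_a.
\end{equation}
Here $H_a$ comes from the terms of $R_a(z)$ of degree at least two in $z$. If $a$ is not regular, set $H_a=0$ and define $\Phi_a$ by \eqref{eq:decomp}. In that case $\E|\Phi_a|\le C\sqrt\ell$.

\textit{Step 3: The higher terms are negligible.} We claim that
\begin{equation}
\label{eq:claim}
\E\langle H_a\rangle^2\to0,\qquad\E\sum_x\beta_x\langle H_ac_a(x)\rangle^2\to0.
\end{equation}
These quantities are the averages, over independent uniform $a,a'$, of $\E H_aH_{a'}$ and of
\[
D(a,a')=\sum_xc_a(x)c_{a'}(x)\,\E[\beta_xH_aH_{a'}],
\]
respectively. Only regular indices contribute.

The pairs with $y'=\pm y$ have measure at most $2/G$. Lemma~\ref{lem:riesz} and \eqref{eq:decomp} bound both $\E H_a^2$ and $\E[H_a^2\mid\beta_x=1]$ by $Ce^{\kappa^2\ell}$. By Cauchy--Schwarz, these pairs contribute at most
\[
C(L/G)e^{\kappa^2\ell}=Ce^{-(1-\kappa^2)\ell}\to0
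\]
to either average.

Now let $y'\ne\pm y$. From \eqref{eq:v}, \eqref{eq:cov} and Cauchy--Schwarz,
\[
\Big|\sum_x\rho_x\Big|\le Cr,\quad\sum_x\rho_x^2\le Cr^2,\quad\sum_x|\rho_x|\le1+Cr\le\frac1\kappa.
\]
Let $\Pi(s)=\prod_x(1+s\rho_x)$, and let $\Pi_x$ be the same product without the factor indexed by $x$. Let $F$ be any of these polynomials, and let $F^{[i]}$ be its part of degree at least $i$.

The inequality $|1+u|\le\exp(\re u+|u|^2/2)$ shows that $|F(s)|\le C$ for complex $|s|\le1/r$. Cauchy's estimates then give, for $i=1,2$,
\[
|F^{[i]}(s)|\le C(r|s|)^i\qquad\text{if }|s|\le1/(2r).
\]
For all $s$, comparison of coefficients gives $|F^{[i]}(s)|\le e^{|s|/\kappa}$.

Let $z,z'$ be independent copies of $\lambda+\jj\kappa\zeta$, and put $Z=(|z|^2+|z'|^2)/2$. Then $|zz'|\le Z$, and $(Z-\lambda^2)/\kappa^2$ is exponential with mean one. Since $\kappa<1$,
\[
\E\left[Ze^{Z/\kappa}1\{Z>1/(2r)\}\right]\le Ce^{C\ell-c/r}\le Cr^2.
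\]
The last step uses $1/r\ge\ell^{7/2}$. It follows that
\begin{equation}
\label{eq:moment}
\E\left[Z^m|F^{[i]}(zz')|\right]\le C\ell^{m+i}r^i,\qquad 0\le m\le1,\ i=1,2.
\end{equation}

Independence of the $\beta_x$ yields the exact identities
\begin{align*}
\E_\beta R_a(z)R_{a'}(z')&=\Pi(zz'),\\
\E_\beta(\beta_x-\delta_x)R_a(z)R_{a'}(z')&=(zt_x+z't'_x+zz'u_x)\Pi_x(zz').
\end{align*}
Here $t_x$, $t'_x$ and $u_x$ are the means of $\beta_x-\delta_x$ multiplied by $\xi_{a,x}$, $\xi_{a',x}$ and $\xi_{a,x}\xi_{a',x}$, respectively. They satisfy $|t_x|,|t'_x|\le\sqrt{2v_x\delta_x}$ and $|u_x|\le2v_x$. Consequently,
\[
\sum_x(|t_x|+|t'_x|)\le2\sqrt{2L},\qquad\sum_x|u_x|\le2.
\]
Keep the monomials of degree at least two in each of $z$ and $z'$. The right sides become $\Pi^{[2]}(zz')$ and
\[
(zt_x+z't'_x)\Pi_x^{[2]}(zz')+zz'u_x\Pi_x^{[1]}(zz').
\]
Averaging over $z,z'$ and using \eqref{eq:moment}, we obtain
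\begin{align}
|\E H_aH_{a'}|&\le C\ell^2r^2,\label{eq:HH}\\
\sum_x|\E(\beta_x-\delta_x)H_aH_{a'}|&\le C\ell^{5/2}r^2\sqrt L+C\ell^2r.\label{eq:gHH}
\end{align}
The first limit in \eqref{eq:claim} follows from \eqref{eq:HH}.

For the second, split $\beta_x=\delta_x+(\beta_x-\delta_x)$ in $D$. By \eqref{eq:orth}, the mean square of $\sum_x\delta_xc_a(x)c_{a'}(x)$ over all $a,a'$ is $\frac14\sum_x\delta_x^2\le L$. The pairs under consideration therefore contribute at most
\[
C\ell^2r^2\sqrt L+C\ell^{5/2}r^2\sqrt L+C\ell^2r\le C\ell^{7/2}L^{-1/2}.
\]
This tends to zero by \eqref{eq:regime}, which proves \eqref{eq:claim}.

\textit{Step 4: Testing the allocation.} Since $\langle X_a\rangle=0$, we have $\langle|\Phi_a|\rangle=1+\langle H_a\rangle+2\langle(\Phi_a)_-\rangle$. Lemma~\ref{lem:riesz}, \eqref{eq:claim} and the bound for the irregular indices give
\begin{equation}
\label{eq:mass}
\E\big|\langle|\Phi_a|\rangle-1\big|\to0.
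\end{equation}
The main lobe has weight
\begin{equation}
\label{eq:main}
\E\langle|\Phi_a|1\{y=0\}\rangle\le C\sqrt\ell/G=o(\mu),
\end{equation}
because $\sqrt V\le\sqrt{\ell L}=o(G)$. For $x\in\cJ$, \eqref{eq:orth} and \eqref{eq:decomp} give
\[
\langle\Phi_ac_a(x)\rangle=\kappa^2\sqrt{\ell v_x\alpha_x/\delta_x}+\langle H_ac_a(x)\rangle.
\]
Multiply by $w_x$ and sum. The left side becomes $\langle\Phi_a\re(e^{\jj\phi}\hat w(y))\rangle$. On $\mathcal E$, it follows that
\begin{multline}
\label{eq:test}
\kappa^2\sqrt\ell\sum_xw_x\sqrt{\frac{v_x\alpha_x}{\delta_x}}\le\mu\langle|\Phi_a|\rangle+\langle|\Phi_a|1\{y=0\}\rangle\\
+\sqrt2\mu\Big(\sum_x\beta_x\langle H_ac_a(x)\rangle^2\Big)^{1/2}.
\end{multline}
Take expectations conditional on $\mathcal E$. Since $\mathbb P(\mathcal E)\ge\theta$, equations \eqref{eq:claim}, \eqref{eq:mass} and \eqref{eq:main} imply
\[
\kappa^2\sqrt\ell\,S\le(1+o(1))\mu,\qquad S=\sum_xv_x^{3/2}\sqrt{\alpha_x/\delta_x}.
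\]
H\"older's inequality gives $1=\sum_xv_x\le S^{2/3}V^{1/3}$, so $S\ge V^{-1/2}$. Thus $\kappa^2\le1-\epsilon$, a contradiction.

\textit{Step 5: Complex weights.} Taking real parts preserves $\sum_xw_x=1$ and does not increase $\PSL$. It therefore suffices to treat real weights. Let $\mathcal E$ now be the event that $|\cJ|\le G/2$ and that some such $\mathbf w$ has $\PSL(\mathbf w)\le\mu$. Suppose again that $\mathbb P(\mathcal E)\ge\theta$.

Take $\mathbf v=\bm\omega$. It satisfies \eqref{eq:v}, since $B=O(r)$ and $\omega_x\le r^2\delta_x$. The derivation of \eqref{eq:test} did not use the signs of the $w_x$, and its left side now equals $\kappa^2\sqrt{\ell/V}$. The same contradiction follows.
\end{IEEEproof}

The second part of Theorem~\ref{thm:lower} covers mismatched receive filters normalized to unit gain at zero lag. For plans with small bias, such filters cannot beat the bound even at the expense of signal-to-noise ratio.

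\subsection{Attaining the Bound}
The weights $m_x=\beta_x/(\alpha_xV)$ have mean $\bm\omega$ and total variance $1/V$. A union bound over their sidelobes leads to $\log G$. To reach $\log(G/L)$, we show that the dual of the allocation problem has no solution of large value. We use Maurey's sampling method \cite{pisier}, much as in the margin bound for boosting \cite{schapire}. Sampling at several scales also appears in \cite{haviv}.

\begin{theorem}
\label{thm:upper}
Assume C1--C3 and $B\to0$. For every fixed $\epsilon\in(0,1)$, with high probability,
\begin{equation}
\mu_\star(\cJ)\le(1+\epsilon)\left(B+\sqrt{\ell/V}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\tau=(1+\epsilon)\sqrt{\ell/V}$. Since $\epsilon$ is arbitrary, it suffices to prove $\mu_\star\le(1+o(1))(B+\tau)$. Write $\omega[f]=\sum_x\omega_xf(x)$ and $m[f]=\sum_xm_xf(x)$, with a set standing for its indicator. The total $m[1]$ has mean one and variance $1/V$. We may thus assume $m[1]=1+o(1)$, and in particular $\cJ\ne\emptyset$.

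\textit{Step 1: Duality.} Let $J=\lceil\ell\rceil$. Form a list of at most $JG$ \textit{atoms} consisting of
\begin{itemize}
\item the zero function;
\item the functions $c_{(y,2\pi i/J)}$ of \eqref{eq:atoms}, for $2y\ne0$ and $0\le i<J$;
\item the real functions $\pm\chi_y$, for $2y=0$ and $y\ne0$.
\end{itemize}
Every probability vector $\mathbf w$ has inner product at least $\cos(\pi/J)\PSL(\mathbf w)$ with some atom. By the minimax theorem,
\[
\cos(\pi/J)\,\mu_\star(\cJ)\le\max_\nu\min_{x\in\cJ}f_\nu(x),
\]
where $\nu$ is a distribution on the atoms and $f_\nu$ is its mean. We show that, with high probability, no $\nu$ has $f_\nu\ge B+\tau$ on $\cJ$.

\textit{Step 2: A uniform deviation bound.} Center each atom $g$ by replacing it with $g-\omega[g]$. We have $|\omega[g]|\le B$, and the centered atom is bounded by two. For $1\le k\le JG$, let $\mathcal F_k$ be the set of averages of $k$ centered atoms, with repetition allowed. Counting multisets gives
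\[
\log|\mathcal F_k|\le n_k:=k\log(2eJG/k),\qquad n_k\ge\log G.
\]

Fix a real function $\psi$ on $\cG$. The independent centered variables $W_x=(\beta_x-\delta_x)\psi(x)/\alpha_x$ satisfy $|W_x|\le\ell\|\psi\|_\infty$ and $\E W_x^2=V\omega_x\psi(x)^2$. Use $e^W\le1+W+e^{|W|}W^2/2$ and apply Markov's inequality to $\exp(\sum_xW_x)$. Except with probability $e^{-(1+\epsilon)n_k}$,
\begin{equation}
\label{eq:dev}
m[\psi]\le\omega[\psi]+\tfrac12e^{\ell\|\psi\|_\infty}\omega[\psi^2]+(1+\epsilon)n_k/V.
\end{equation}
For a fixed map $T:\mathbb R\to\mathbb R$, this holds for all $\psi=T\circ\tilde F$, $\tilde F\in\mathcal F_k$, except with probability $G^{-\epsilon}$. Below we use $O(\log G)$ deterministic pairs $(k,T)$. We may therefore fix an outcome for which \eqref{eq:dev} holds for all of them.

Suppose that $f_\nu\ge B+\tau$ on $\cJ$. Then $F=f_\nu-\omega[f_\nu]$ satisfies
\[
F\ge\tau\text{ on }\cJ,\qquad\omega[F]=0,\qquad|F|\le2.
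\]
Let $\tilde F\in\mathcal F_k$ be the average of $k$ centered atoms drawn independently from $\nu$. From here on, $\mathbb P$ and $\E$ refer only to these draws. Hoeffding's inequality gives, for each $x$ and either sign,
\begin{equation}
\label{eq:hoef}
\mathbb P\{\pm(\tilde F(x)-F(x))\ge t\}\le e^{-kt^2/8}.
\end{equation}

\textit{Step 3: The negative tail of $F$.} Let $s$ be a power of two with $1\le s\le2/\tau$. Take $k=\lceil s^{-7/4}\tau^{-2}\rceil$, which is eventually at most $2s^{-7/4}\tau^{-2}$. Since $G\tau^2\le4\ell e^\ell$,
\[
n_k/V\le Cs^{-7/4}(1+\log s)\le Cs^{-3/2}.
\]
Apply \eqref{eq:dev} to $\psi=-\frac1{2\ell}1\{\tilde F\le-s\tau/2\}$. After rearranging,
\[
\omega[\tilde F\le-s\tau/2]\le2m[\tilde F\le-s\tau/2]+C\ell s^{-3/2}.
\]
By \eqref{eq:hoef}, the event $\tilde F(x)\le-s\tau/2$ has probability at most $\exp(-s^{1/4}/32)$ if $x\in\cJ$. It has probability at least $1-e^{-1/32}$ if $F(x)\le-s\tau$. Taking expectations gives
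\[
\omega[F\le-s\tau]\le C\ell s^{-3/2}.
\]
This extends to all real $s\ge1$ by monotonicity and $|F|\le2$. Integrating the tail and using $\omega[F]=0$, we get
\begin{equation}
\label{eq:tail}
\omega[(-F-s\tau)_+]\le C\ell\tau s^{-1/2},\qquad\omega[|F|]\le C\ell\tau.
\end{equation}

\textit{Step 4: The variance of a sampled atom.} For each $y\ne0$ with $2y=0$, we may assume that $\nu$ charges at most one of $\pm\chi_y$. Indeed, moving cancelling mass to the zero atom does not change $f_\nu$. Let $g_0$ be the charged one. Every other charged atom $g$ has $|\omega[gg_0]|\le B$, so
\[
\nu(g_0)\le\omega[f_\nu g_0]+B\le\omega[|F|]+2B=o(1).
\]
There are at most three such $y$. All remaining atoms have $\omega[g^2]\le(1+B)/2$. Since centering does not increase $\omega[g^2]$,
\begin{equation}
\label{eq:var}
\E\,\omega[(\tilde F-F)^2]\le(1/2+o(1))/k.
\end{equation}

\textit{Step 5: The sharp test.} Put $\eta=\ell^{-5}$, $t_0=\ell^{-2}$ and $k=\lceil\eta/\tau^2\rceil$. By \eqref{eq:regime}, $\eta/\tau^2\to\infty$. Also $G/k\le4\ell^6e^\ell$. Hence
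\begin{equation}
\label{eq:entropy}
(1+\epsilon)n_k/V\le(1+o(1))\,\eta/(1+\epsilon).
\end{equation}
Let $T$ clip its argument to $[-t_0,t_0]$. Take
\[
\psi=T(2\eta\tilde F/\tau)=T(U+E),
\]
where $U=2\eta F/\tau$ and $E=2\eta(\tilde F-F)/\tau$. By \eqref{eq:hoef}, $\mathbb P\{|E(x)|\ge t\}\le2e^{-t^2/(32\eta)}$. Uniformly in $x$, this gives
\begin{equation}
\label{eq:clip}
\E(|E(x)|-t_0/2)_+\le64\eta\ell^2e^{-\ell/128}=o(\eta).
\end{equation}

We estimate the other three terms of \eqref{eq:dev}. On $\cJ$, we have $U\ge2\eta$, and eventually $2\eta\le t_0/2$. Thus $\psi\ge T(2\eta+E)\ge2\eta+E-(|E|-t_0/2)_+$ there, and
\[
\E\,m[\psi]\ge(2-o(1))\eta.
\]
Next, everywhere on $\cG$,
\[
\psi\le U+E+(-U-t_0/2)_++(|E|-t_0/2)_+.
\]
Use $\omega[U]=\omega[E]=0$, \eqref{eq:clip}, and \eqref{eq:tail} with $s=\ell^3/4$. The result is
\[
\E\,\omega[\psi]\le C\eta\ell^{-1/2}+o(\eta)=o(\eta).
\]
Finally, $|\psi|\le|T(U)|+|E|$. By \eqref{eq:tail}, $\omega[T(U)^2]\le t_0\,\omega[|U|]\le C\eta/\ell$. By \eqref{eq:var}, $\E\,\omega[E^2]\le(2+o(1))\eta$. Therefore
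\[
\E\,\omega[\psi^2]\le(2+o(1))\eta.
\]
Average \eqref{eq:dev} over the draws, insert these estimates and \eqref{eq:entropy}, and note that $\ell t_0\to0$. Dividing by $\eta$ gives $2\le1+1/(1+\epsilon)+o(1)$, a contradiction.
\end{IEEEproof}

Under C1--C3, the two theorems give, in probability,
\begin{equation}
\label{eq:sharp}
\mu_\star(\cJ)=(1+o(1))\sqrt{\ell/V}\qquad\text{if }B=o(\sqrt{\ell/V}).
\end{equation}

An upper bound must depend on where the carriers lie. Suppose that $\cJ\subseteq\Z_P$ misses $2k-1$ consecutive carriers centered at $d_0$. The triangle $(1-|d-d_0|/k)_+$ vanishes on $\cJ$. The moduli of its Fourier coefficients sum to one, and its mean is $k/P$. Pairing it with $\mathbf w$ gives $\mu_\star(\cJ)\ge k/(P-k)$. A notch of fixed relative width therefore keeps \eqref{eq:mu} bounded away from zero. In particular, the guarantee of \cite[Theorem~3]{rasster} needs a restriction on the available subbands.

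\section{Waveform Examples}
\label{sec:examples}
\subsection{RaSSteR}
\begin{corollary}
\label{cor:rasster}
Draw $N$ carriers independently and uniformly from any $\cI\subseteq\Z_P$, where $2(\log P)^8\le N\le|\cI|$ and $N=o(P)$. Put $V_0=|\cI|(e^{N/|\cI|}-1)\le(e-1)N$. With high probability, every burst of any length on the drawn carriers has
\begin{equation}
\mu(\mathbf A)\ge(1-o(1))\sqrt{\log(P/N)/V_0}.
\end{equation}
If $\cI=\Z_P$, this is attained by a sufficiently long equal-power burst with as many Doppler bins as pulses.
\end{corollary}
\begin{IEEEproof}
Replace the number of draws by an independent Poisson variable of mean $N'=N+N^{2/3}$. With high probability, this only enlarges the set. Each element of $\cI$ is now present independently with probability $1-e^{-N'/|\cI|}$. This plan has $N/2\le L\le N'$, $\alpha_x\ge e^{-2}$ and $V=(1+o(1))V_0$. Apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:reuse}.

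For the converse, use the mean $N-N^{2/3}$, which with high probability only shrinks the set. Here $B=0$ and $L\sim V\sim V_0\sim N$. Apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:reuse}.
\end{IEEEproof}

Thus the condition $\mu<1/(2K-1)$ can certify at most
\begin{equation}
K\le\left(\tfrac12+o(1)\right)\sqrt{V_0/\log(P/N)}
\end{equation}
targets. For a fixed failure probability, the count in \cite[Theorem~3]{rasster} is asymptotic to $\frac12\sqrt{N/(2\log PQ)}$. Let $N=Q=P^{\gamma+o(1)}$ with $0<\gamma<1$. The ratio of the two counts is then bounded. If $N=o(|\cI|)$, it tends to $\sqrt{2(1+\gamma)/(1-\gamma)}$.

\subsection{Difference Sets under Interference}
Let $P=s^2+s+1$ with $s$ a prime power. A Singer difference set \cite{singer} has $s+1$ elements and equal-power peak sidelobe $B=\sqrt s/(s+1)$ \cite{xia}. Suppose that each carrier is lost with probability $\alpha$, where $\alpha$ is bounded away from one. Then $\ell\sim\frac12\log P$. If $\alpha\log P\to\infty$, equation \eqref{eq:sharp} gives
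\begin{equation}
\mu_\star(\cJ)=(1+o(1))\sqrt{\frac{\alpha\log P}{2L}}.
\end{equation}
By Theorem~\ref{thm:lower}, no other set of $s+1$ carriers does asymptotically better.

If instead $\alpha\log P=O(1)$, remove further carriers until the loss probability is $\max(\alpha,3/\log P)$. Theorem~\ref{thm:upper} then gives $\mu_\star(\cJ)=O(L^{-1/2})$ with high probability. The order of the Welch bound therefore survives exactly up to loss rates of order $1/\log P$.

\subsection{Blanked Hopping Codes}
Fix any integer hopping code with $N\le Q$ pulses. Blank each pulse independently with a fixed probability $\alpha\in(0,1)$. Assume that $L=(1-\alpha)N\ge(\log PQ)^8$ and $PQ/N\to\infty$. By Theorem~\ref{thm:lower}, with high probability every reweighting of the surviving pulses has
\begin{equation}
\mu(\mathbf A)\ge(1-o(1))\sqrt{\frac{\alpha\log(PQ/N)}{(1-\alpha)N}}.
\end{equation}
Let $N=P=Q$ be an odd prime and $d_n=n^2\bmod P$. Quadratic Gauss sums give $B=N^{-1/2}$. By \eqref{eq:sharp}, this code attains the bound, so it is asymptotically optimal among all codes of its size.

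\section{Summary}
\label{sec:summary}
Under C1--C3, independent thinning forces a coherence of at least $(1-o(1))\sqrt{\log(G/L)/V}$ for every plan and every subsequent power allocation. Plans with negligible bias attain this value. Adaptation can thus replace the $\log G$ of a union bound by $\log(G/L)$, and can do no more. The results concern coherence and peak sidelobes on the grid. They do not limit recovery guarantees that rest on other properties of the matrix. We have not treated strongly correlated losses, or the exact constant when $G/L$ stays bounded.

\end{document}
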